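\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\x{{\mathbf x}}\def\y{{\mathbf y}}\def\z{{\mathbf z}}\def\w{{\mathbf w}}
\def\p{{\mathbf p}}\def\q{{\mathbf q}}\def\s{{\mathbf s}}\def\g{{\mathbf g}}
\def\e{{\mathbf e}}\def\bt{{\mathbf t}}\def\bu{{\mathbf u}}\def\bv{{\mathbf v}}
\def\bc{{\mathbf c}}\def\bo{{\mathbf o}}\def\bxi{{\boldsymbol\xi}}
\def\A{{\mathbf A}}\def\D{{\mathbf D}}\def\I{{\mathbf I}}\def\bP{{\mathbf P}}
\newcommand{\R}{\mathcal R}\newcommand{\mO}{\mathcal O}\newcommand{\mX}{\mathcal X}
\newcommand{\mK}{\mathcal K}\newcommand{\mV}{\mathcal V}\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}\newcommand{\mH}{\mathcal H}\newcommand{\mS}{\mathcal S}
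\newcommand{\mC}{\mathcal C}\newcommand{\reals}{\mathbb R}
\newcommand{\xin}{\x_{\rm in}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Diag}{Diag}

\title{The Weak Proximal Complexity of a Fixed Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In convex composite optimization under quadratic growth, replacing the prox operator of the regularizer with a \textit{weak proximal oracle} (WPO) roughly squares the worst-case number of oracle calls. We ask what this replacement costs for a given objective. For strongly convex quadratics the answer is an explicit function $\chi$ of the Hessian spectrum. Whenever $\chi$ exceeds a universal constant, $\chi\log(1/\epsilon)$ calls are necessary and sufficient, up to factors logarithmic in the condition number $\kappa$. The loss can be exponential. If the Hessian has $d$ flat directions and is otherwise a multiple of the identity, then in high dimension a fixed reduction of the error takes $\Theta(\kappa^{d/(d+2)})$ WPO calls, but only $O(d\log\kappa)$ exact prox operations. The same exponent $d/(d+2)$ is optimal for nonsmooth problems that grow sharply outside a $d$-dimensional subspace. Our upper bounds improve on those of existing WPO-based methods, and our lower bounds hold against randomized methods.
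\end{abstract}

\section{Introduction}
This paper concerns the composite problem
\begin{align}\label{eq:prob}
\min_{\x\in\reals^n}\{F(\x):=f(\x)+\R(\x)\},
\end{align}
where $n\ge2$, $f$ is finite and convex, and $\R$ is proper, closed and convex. The optimal value is $F^*$ and the optimal set $\mX^*$ is nonempty. We are given $\xin\in\dom(\R)$ and a bound $\Delta_0\ge F(\xin)-F^*$, and we seek a point with error $F(\x)-F^*\le\epsilon$, where $\epsilon\le\Delta_0/2$. We write $L:=\log(\Delta_0/\epsilon)$. The norm $\norm\cdot$ is Euclidean, and $\ip\x\y_\A:=\x^\top\A\y$ and $\norm\x_\A^2:=\ip\x\x_\A$ for $\A\succ0$.

When the prox operator of $\R$ is expensive, it can often be replaced with one of the following oracles. We use the terminology of Garber \cite{G26}.

\begin{definition}[oracles for $\R$]\label{def:oracles}
A \emph{weak proximal oracle} maps $\y\in\reals^n$ and $\eta>0$ to a point $\bv=\mO(\y,\eta)\in\dom(\R)$ with
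\begin{align}\label{eq:wpo}
\eta\norm{\bv-\y}^2+\R(\bv)\le\eta\norm{\x^*-\y}^2+\R(\x^*)\qquad\text{for all }\x^*\in\mX^*.
\end{align}
A \emph{restricted proximal oracle} minimizes the left-hand side over a fixed closed set $\widehat\mK$ with $\mX^*\subseteq\widehat\mK\subseteq\dom(\R)$. A \emph{$1$-fold sparse projection oracle} for a problem with a vertex solution is the special case in which $\R$ is the indicator of a compact convex set and $\widehat\mK$ is its set of vertices (extreme points).
\end{definition}

For example, if $\R$ is the nuclear norm and all solutions have rank at most $r$, then a rank-$r$ SVD implements a restricted proximal oracle \cite{AHHL,GK19,G26}.

The worst-case cost of these oracles is known up to logarithms. Suppose $F$ has quadratic growth with constant $\alpha$. If $f$ is $\beta$-smooth and $\kappa:=\beta/\alpha$, then $O(\kappa L)$ WPO calls suffice \cite{AHHL,GK19}. Garber \cite{G26} showed that deterministic methods need $\Omega(\kappa)$ calls and randomized methods need $\Omega(\kappa/\log\kappa)$, however many gradients they compute. For nonsmooth $f$ with subgradients bounded by $G$, he obtained upper and lower bounds of order $G^2/(\alpha\epsilon)$, up to logarithms. With exact projections the two counts drop to $O(\sqrt\kappa L)$ and $O(G/\sqrt{\alpha\epsilon})$ \cite{MOPES,G26}. In both regimes, then, weakening the oracle squares the complexity.

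These lower bounds use specially chosen objectives. Since first-order calls are free in this model, the objective is in effect known to the method, and every objective has a complexity of its own. This leads to our question:
\begin{center}
\textit{How many WPO calls does a given $f$ require, in the worst case over $\R$? Is this number always at most the square of the number of exact prox operations?}
\end{center}

We answer the first question for quadratics, and the answer to the second is no. We count only calls to the oracle for $\R$. All other computation is free, including the exact solution of convex programs that involve only $f$. A method sees the value of $\R$ at $\xin$ and at the points the oracle returns. This is no additional information when $\R$ is an indicator, which is the setting of the lower bounds in \cite{G26}.

\begin{definition}[weak condition numbers]\label{def:W}
Let $\A\succ0$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $\mu_j:=\lambda_{n+1-j}$ be the $j$th largest. For $b>0$ define
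\[
W(\A,b):=\max_{0\le d\le n}\Big(\prod_{i=1}^d\frac b{\lambda_i}\Big)^{\frac1{d+2}},
\qquad
\chi(\A):=\max_{1\le j\le n/2}\min\{j,\,W(\A,\mu_j)\}.
\]
\end{definition}

With $\kappa=\lambda_n/\lambda_1$ we have $1\le\chi(\A)\le W(\A,\lambda_n)\le\kappa$. Our main result is that a quadratic with Hessian $\A$ has WPO complexity $\chi(\A)L$, up to factors of $\log\kappa$, provided $\chi(\A)$ exceeds a universal constant.

The upper bound extends beyond quadratics. Suppose $f$ is $\beta$-smooth and, for a known $\A\succ0$,
\begin{align}\label{eq:growth}
F(\x)-F^*\ge\frac12\min_{\x^*\in\mX^*}\norm{\x-\x^*}_\A^2,\qquad\x\in\dom(\R).
\end{align}
Then $O(W(\A,\beta)L)$ calls suffice. For $\A=\alpha\I$ this recovers the known bound. For every $\A\preceq\beta\I$ it is optimal up to a universal constant at fixed relative accuracy, if the dimension is large enough (Remark \ref{rem:tight}). Table \ref{tab:results} lists these results and their nonsmooth counterparts.

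\begin{table}[t]
\centering\small
\caption{Numbers of calls to the oracle for $\R$, in simplified form. The lower bounds assume that their leading factor exceeds a universal constant, and those involving $d$ assume a large enough dimension.}\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Objective & Result & \#Oracle calls\\
\midrule
Quadratic, Hessian $\A$ & WPO upper (known) & $O(\kappa L)$\\
 & WPO upper (\textbf{new}) & $O(\chi(\A)L\log(2\kappa))$\\
 & Randomized lower (\textbf{new}) & $\Omega(\chi(\A)(1+L/\log\kappa))$\\
\midrule
Quadratic, $d$ flat directions & WPO upper (\textbf{new}) & $O(\kappa^{d/(d+2)}L)$\\
 & Randomized lower (\textbf{new}) & $\Omega(\kappa^{d/(d+2)}(1+L/\log\kappa))$\\
 & Exact prox (standard) & $O(d(L+\log\kappa))$\\
\midrule
Nonsmooth, $d$ flat directions & WPO upper (known) & $O(G^2/(\alpha\epsilon))$\\
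 & WPO upper (\textbf{new}) & $O((G^2/(\alpha\epsilon))^{d/(d+2)})$\\
 & Randomized lower (\textbf{new}) & $\Omega((G^2/(\alpha\epsilon))^{d/(d+2)})$\\
\bottomrule
\end{tabular}
\end{table}

The formula for $W$ comes from balancing two costs. Normalize $\Delta_0=1$. By \eqref{eq:growth} a solution lies in a known ellipsoid, which we cover with balls of radius $h$. A WPO call centered in one ball either rules out that ball or makes the progress of a Frank-Wolfe step on a domain of diameter $h$. The progress made in different balls can be pooled, so the cost is the covering number \textit{plus} $\beta h^2$. The best $h$ gives $W(\A,\beta)$. The lower bounds show that such an exhaustive search cannot be avoided, although the problem is convex.

Several ingredients have precedents. The effect of outlying eigenvalues on conjugate gradients is classical \cite{AL86}. Becker, Fadili and Ochs \cite{BFO} reduce a prox computation in a metric with a rank-$d$ perturbation to a $d$-dimensional problem, and our exact-prox benchmark is a version of their reduction. Garber and Wolf \cite{GW21} showed that nearest-vertex queries replace the diameter of the domain in Frank-Wolfe rates with local diameters. Covering numbers sharpen rates of convex approximation in \cite{Mak96,SX22}, where related exponents appear, and the covering estimate for ellipsoids that we use is standard \cite{GKS87}.

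Our hard instances start from the random-sign construction of \cite{G26}. There the signs determine the solution, and the number of flat directions is proportional to $\kappa$. We hide the position of the solution in the flat directions independently of the signs, so that even one such direction can be used. The counting of revealed signs follows an idea of Braun, Guzm\'an and Pokutta \cite{BGP17}.

\subsection{Representative spectra}\label{sec:examples}
If $\A$ has $d$ eigenvalues equal to $\alpha$ and all others equal to $\mu$, then
\begin{align}\label{eq:two}
W(\A,b)\le\max\{1,\ (b/\alpha)^{d/(d+2)},\ b/\mu\}.
\end{align}
Indeed, a term in Definition \ref{def:W} with $i\le d$ factors $b/\alpha$ is a weighted geometric mean of $(b/\alpha)^{i/(i+2)}$ and $b/\mu$.

\paragraph{A few flat directions.}
Let $\A=\alpha\bP+\beta(\I-\bP)$, where $\alpha<\beta$ and $\bP$ is an orthogonal projector of rank $d$. If $\lfloor n/2\rfloor\ge\max\{d,\kappa^{d/(d+2)}\}$, then
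\[
\chi(\A)=W(\A,\beta)=\kappa^{d/(d+2)}.
\]
At relative accuracy $2^{-14}$, one flat direction therefore costs $\Theta(\kappa^{1/3})$ WPO calls, whereas $O(\log\kappa)$ exact prox operations suffice. Two flat directions cost $\Theta(\sqrt\kappa)$, and $\lceil2\log_2\kappa\rceil$ of them already cost $\Theta(\kappa)$.

\paragraph{A few stiff directions.}
Let $j\le n/2$ eigenvalues equal $\beta$ and the rest equal $\alpha$, with $n\ge4\log_2\kappa$. Then $\chi(\A)=\Theta(\min\{j,\kappa\})$. Thus a single large outlier in the spectrum costs at most a logarithm of $\kappa$, while a single small outlier costs a power of $\kappa$.

\paragraph{A nonsmooth analogue.}
The hard nonsmooth objectives in \cite{G26} have the form $\frac\alpha2\norm\x^2+cG\norm{(\I-\bP)\x}$, with $\bP$ of large rank. They suggest the following growth condition, for a known orthogonal projector $\bP$ of rank $d\ge1$ and constants $\alpha,\gamma>0$:
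\begin{align}\label{eq:sharp}
F(\x)-F^*\ge\min_{\x^*\in\mX^*}\Big\{\frac\alpha2\norm{\bP(\x-\x^*)}^2+\gamma\norm{(\I-\bP)(\x-\x^*)}\Big\}.
\end{align}
The last two rows of Table \ref{tab:results} refer to this condition with $\gamma=G/4$.

\subsection{Organization of the paper}
Section \ref{sec:fixed} proves lower bounds at fixed relative accuracy for the $1$-fold sparse projection oracle (Theorems \ref{thm:lb-nonsmooth} and \ref{thm:lb-smooth}). Section \ref{sec:nested} nests that construction to reach arbitrary accuracy with a restricted proximal oracle (Theorem \ref{thm:lb-nested}). Section \ref{sec:upper} gives the upper bounds, which work with any WPO (Theorems \ref{thm:ub-smooth} and \ref{thm:ub-nonsmooth}). The appendix contains the exact-prox benchmark.

\section{Fixed-Accuracy Lower Bounds}\label{sec:fixed}
The feasible sets in this section have one target vertex and many decoy vertices. The decoys form sheets that lie above an ellipsoid in the flat directions. They are at least as close to a query as the target is, unless the query nearly guesses the position of the target or guesses all of $N$ random signs.

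\subsection{The decoy construction}
Fix integers $d,T\ge1$, let $N:=64T$, and let $n\ge d+N$. We write points as $(\bt,\z)\in\reals^d\times\reals^N$. All constructed points vanish in the remaining coordinates. These coordinates add the same amount to every squared distance from a query, and we suppress them.

Let $a_1,\dots,a_d>0$ and $0<h_1,\dots,h_N\le h$ satisfy
\begin{align}\label{eq:volume}
\frac{(2h)^d}{a_1\cdots a_d}\le\frac1N.
\end{align}
Set $\bxi(\bt):=(t_i/a_i)_{i\le d}$, and define
\[
\mE:=\{\bt:\norm{\bxi(\bt)-2\e_1}\le2\},\qquad
\varphi(\bt):=1-\frac{\norm{\bxi(\bt)}^2}{2048},\qquad
\s_0:=(32a_1\e_1,0).
\]
The function $\varphi$ is strictly concave. It takes values in $[1/2,1]$ on $\mE$ and at the first block of $\s_0$. For $i\in[N]$, $s\in\{\pm1\}$ and $\sigma\in\{\pm1\}^N$, let
\[
\mD_{i,s}:=\{(\bt,\,s\varphi(\bt)h_i\e_i):\bt\in\mE\},\qquad
\mD_\sigma:=\{\s_0\}\cup\bigcup_{i=1}^N\mD_{i,\sigma_i}.
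\]

The \textit{decoy oracle} returns a nearest point of $\mD_\sigma$, chosen as follows. It lists the $2N+1$ sets $\{\s_0\}$ and $\mD_{i,s}$ by increasing distance from the query, breaking ties in a fixed order. It scans the list until it reaches $\{\s_0\}$ or a set with $s=\sigma_i$, and returns the lexicographically first nearest point of that set.

Draw $\sigma$ uniformly. Independently, draw $\bt^*$ so that $\bxi^*:=\bxi(\bt^*)$ is uniform in the unit ball centered at $2\e_1$. Then
\begin{align}\label{eq:xi}
\xi_1^*\ge1,\qquad\norm{\bxi^*}\le3,\qquad\ip{\bxi^*}{\bxi(\bt)-\bxi^*}\ge-9\quad\text{for }\bt\in\mE.
\end{align}
Define the \textit{hidden set}
\[
\mH:=\Big\{\Big(\bt,\sum_{i=1}^N\theta_i\sigma_ih_i\e_i\Big):\bt\in\mE,\ \norm{\bt-\bt^*}\le h,\ 0\le\theta_i\le\frac1{2N}\Big\}.
\]
Let $\Pi_\mE$ be the Euclidean projection onto $\mE$. We call a query $(\p,\w)$ \textit{exposing} if $\norm{\Pi_\mE(\p)-\bt^*}<2h$, or if $\sigma_iw_i<0$ for all $i$.

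\begin{lemma}\label{lem:hide}
If a query is not exposing, then the answer of the decoy oracle is at least as close to it as every point of $\mH$.
\end{lemma}
\begin{proof}
Let $\bt':=\Pi_\mE(\p)$, and let $i$ attain $M:=\max_i\sigma_ih_iw_i\ge0$. The squared distance from the query to the decoy $(\bt',\sigma_i\varphi(\bt')h_i\e_i)$ is
\[
\norm{\p-\bt'}^2+\norm\w^2-2\varphi(\bt')M+\varphi(\bt')^2h_i^2
\le\norm{\p-\bt'}^2+h^2+\norm\w^2-M.
\]
Now let $(\bt,\z)\in\mH$. Since $\mE$ is convex and $\norm{\bt'-\bt}\ge h$, we have $\norm{\p-\bt}^2\ge\norm{\p-\bt'}^2+h^2$. Also $\ip\w\z\le M/2$, so $\norm{\w-\z}^2\ge\norm\w^2-M$. Adding these two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:expose}
Suppose a method learns about $(\sigma,\bt^*)$ only through the decoy oracle. The probability that one of its first $T$ queries is exposing is at most $7/64$.
\end{lemma}
\begin{proof}
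Fix the random bits of the method. Its queries are independent of $\bt^*$. By \eqref{eq:volume}, each of them satisfies $\norm{\Pi_\mE(\p)-\bt^*}<2h$ with probability at most $1/N$.

For the other condition, draw each sign only when a scan first needs it. Given the past, a newly drawn sign ends the current scan with probability $1/2$. So each query draws at most two signs in expectation. By Markov's inequality, the first $T$ queries draw more than $N/2$ signs with probability at most $4T/N$.

Suppose at most $N/2$ signs have been drawn before some query. Given the past, that query is fixed and the other signs are uniform. It therefore has $\sigma_iw_i<0$ for all $i$ with conditional probability at most $2^{-N/2}\le2/N$. In total, the probability is at most $(T+4T+2T)/N=7/64$.
\end{proof}

For $\theta\in\{0,1/4\}$ define the target and the feasible set by
\begin{align}\label{eq:target}
\s^*:=\Big(\bt^*,\frac\theta N\sum_{i=1}^N\sigma_ih_i\e_i\Big)\in\mH,\qquad
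\mV:=\mD_\sigma\cup\{\s^*\},\qquad\mK:=\conv(\mV).
\end{align}
Every decoy is a vertex of $\mK$. The point $\s_0$ uniquely maximizes $t_1$. Next, every $(\bt,\z)\in\mV$ satisfies $\sigma_iz_i/h_i\le\varphi(\bt)$, with equality only on $\mD_{i,\sigma_i}$. By strict concavity, the point of $\mD_{i,\sigma_i}$ with first block $\bt'$ uniquely maximizes $\sigma_iz_i/h_i-\ip{\nabla\varphi(\bt')}{\bt}$ over $\mV$.

In both applications below, $\s^*$ uniquely minimizes a linear function over $\mV$. The vertex set of $\mK$ is then exactly $\mV$, and a nearest-point oracle for $\mV$ is a $1$-fold sparse projection oracle. We let this oracle return the answer of the decoy oracle unless $\s^*$ is strictly closer. The initial point is $\xin=\s_0$, which does not depend on $(\sigma,\bt^*)$.

\begin{theorem}[Geometric lower bound]\label{thm:geo}
For every randomized method that makes at most $T$ calls to this oracle, there is a pair $(\sigma,\bt^*)$ for which its output $(\widehat\bt,\widehat\z)$ satisfies $\norm{\bxi(\widehat\bt)-\bxi^*}>1/4$ with probability greater than $1/2$.
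\end{theorem}
\begin{proof}
Run the method against the decoy oracle. Its output is then independent of $\bt^*$, so $\norm{\bxi(\widehat\bt)-\bxi^*}\le1/4$ has probability at most $4^{-d}\le1/4$. By Lemmas \ref{lem:hide} and \ref{lem:expose}, this run differs from the true run with probability at most $7/64$. Since $1/4+7/64<1/2$, averaging gives the required pair.
\end{proof}

\subsection{The fixed-accuracy lower bounds}
An infeasible output has infinite error, so it suffices to consider feasible outputs.

\begin{theorem}[The nonsmooth case]\label{thm:lb-nonsmooth}
Let $\alpha,G,\epsilon>0$, $\Gamma:=G^2/(\alpha\epsilon)$, $d\ge1$, $1\le T\le2^{-26}\Gamma^{d/(d+2)}$ and $n\ge d+64T$. Let $\bP$ project onto the first $d$ coordinates, and let
\[
f(\x):=\frac\alpha2\norm\x^2+\frac G2\norm{(\I-\bP)\x}.
\]
For every randomized method that makes at most $T$ calls to a $1$-fold sparse projection oracle, there is a feasible set on which its error exceeds $\epsilon$ with probability greater than $1/2$. The instance has a unique vertex minimizer, feasible subgradients of norm at most $G$, and initial error at most $2^{14}\epsilon$. It satisfies \eqref{eq:sharp} with $\gamma=G/4$.
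\end{theorem}
\begin{proof}
Use the construction with $\theta=0$, $a_i=\rho:=\sqrt{32\epsilon/\alpha}$ and $h_i=h:=80\alpha\rho^2\sqrt N/G$. Since $2^{20}N\le\Gamma^{d/(d+2)}$,
\[
(2h/\rho)^2=819200\,N/\Gamma\le\Gamma^{-2/(d+2)}.
\]
Hence $(2h/\rho)^d\le\Gamma^{-d/(d+2)}\le1/N$, which is \eqref{eq:volume}. It also follows that $h\le\rho$, so feasible points have norm at most $32\rho$. As $\alpha\rho=G\sqrt{32/\Gamma}$ and $\Gamma\ge2^{26}$, feasible subgradients have norm at most $32\alpha\rho+G/2\le G$.

Consider the affine function
\[
\ell(\bt,\z):=\alpha\ip{\bt^*}{\bt-\bt^*}+\frac G{4\sqrt N}\ip\sigma\z,
\]
which vanishes at $\s^*=(\bt^*,0)$. By \eqref{eq:xi}, it is at least $-9\alpha\rho^2+Gh/(8\sqrt N)=\alpha\rho^2$ on every $\mD_{i,\sigma_i}$, and at least $23\alpha\rho^2$ at $\s_0$. So $\s^*$ uniquely minimizes $\ell$ over $\mV$, and $\ell\ge0$ on $\mK$. For $\x=(\bt,\z)\in\mK$, the bound $\ip\sigma\z\le\sqrt N\norm\z$ gives
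\begin{align*}
f(\x)-f(\s^*)&=\frac\alpha2\norm{\x-\s^*}^2+\alpha\ip{\bt^*}{\bt-\bt^*}+\frac G2\norm\z\\
&\ge\frac\alpha2\norm{\x-\s^*}^2+\frac G4\norm\z+\ell(\x).
\end{align*}
This proves the optimality of $\s^*$ and the growth condition. The initial error is at most $f(\s_0)=512\alpha\rho^2=2^{14}\epsilon$. On the event of Theorem \ref{thm:geo}, the final error exceeds $\alpha\rho^2/32=\epsilon$.
\end{proof}

\begin{theorem}[The smooth case]\label{thm:lb-smooth}
Let $f$ be any quadratic with Hessian $\A\succ0$, let $\Delta_0>0$, and let $1\le T\le2^{-18}\chi(\A)$. For every randomized method that makes at most $T$ calls to a $1$-fold sparse projection oracle, there is a feasible set, with a unique vertex minimizer and initial error at most $\Delta_0$, on which its error exceeds $2^{-14}\Delta_0$ with probability greater than $1/2$.
\end{theorem}
\begin{proof}
After translating, rotating and dilating the space and adding a constant to $f$, we may assume that $f(\x)=\frac12\norm\x_\A^2$, that $\A$ is diagonal, and that $\Delta_0=512$. Let $j$ attain the maximum in $\chi(\A)$, and put $W:=W(\A,\mu_j)$. Then
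\begin{align}\label{eq:N}
N\le j\le n/2,\qquad4096N\le W\le\kappa.
\end{align}
Let $d_0$ attain the maximum in $W$. Since $W>1$, we have $d_0\ge1$. Set $d:=\min\{d_0,N\}$. Let $\bt$ consist of the coordinates of the $d$ smallest eigenvalues and $\z$ of those of the $N$ largest. The two blocks are disjoint by \eqref{eq:N}. Use the construction with
\[
\theta=\frac14,\qquad a_i=\lambda_i^{-1/2},\qquad h_i=16\sqrt{N/\mu_i},\qquad h=16\sqrt{N/\mu_j}.
\]

To check \eqref{eq:volume}, let $g_k$ be the geometric mean of $\mu_j/\lambda_1,\dots,\mu_j/\lambda_k$. It is nonincreasing in $k$, and $g_{d_0}=W^{1+2/d_0}$. The left-hand side of \eqref{eq:volume} equals $(1024N/g_d)^{d/2}$. If $d=d_0$, this is $(1024N/W)^{d/2}/W\le1/N$. Otherwise $d=N$ and $g_d\ge W$, so it is at most $2^{-N}\le1/N$.

Since $\mu_ih_i^2=256N$, we have $\norm{\s^*}_\A^2=\norm{\bxi^*}^2+16\le25$. For $\bv\in\mD_{i,\sigma_i}$ with first block $\bt$, we have $\norm\bv_\A^2\le16+256N$, and \eqref{eq:xi} gives
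\[
\ip{\s^*}{\bv-\s^*}_\A=\ip{\bxi^*}{\bxi(\bt)-\bxi^*}+64\varphi(\bt)-16\ge7.
\]
Also $\norm{\s_0}_\A=32$ and $\ip{\s^*}{\s_0-\s^*}_\A\ge32-25$. Altogether, for all $\bv\in\mD_\sigma$,
\begin{align}\label{eq:facts}
\norm{\s^*}_\A\le5,\qquad\norm\bv_\A\le17\sqrt N,\qquad\ip{\s^*}{\bv-\s^*}_\A\ge7.
\end{align}
Thus $\s^*$ uniquely minimizes $\ip{\nabla f(\s^*)}{\cdot}$ over $\mV$, and $f(\x)-f(\s^*)\ge\frac12\norm{\x-\s^*}_\A^2$ on $\mK$. The initial error is at most $f(\s_0)=512$. On the event of Theorem \ref{thm:geo}, the final error exceeds $1/32=2^{-14}\Delta_0$.
\end{proof}

\section{High-Accuracy Lower Bounds}\label{sec:nested}
Theorem \ref{thm:lb-smooth} does not rule out that a method pays $\chi(\A)$ calls once and converges quickly afterwards. We now show that the cost recurs, without changing the objective or the dimension. Lemma \ref{lem:hide} protects a whole neighborhood of the target, so the target can be replaced with a small independent copy of the construction. We let $\R$ cancel the linear term of $f$ on each copy.

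\subsection{The nested construction}
Keep the normalization and parameters from the proof of Theorem \ref{thm:lb-smooth}. Fix $m\ge1$, and draw $m$ independent copies of $(\sigma,\bt^*)$, called \textit{levels}. Denote the target, decoy set and hidden set of level $l$ by $\s_l^*$, $\mD^{(l)}$ and $\mH^{(l)}$. Put $\tau_l:=\kappa^{1-l}$, $\bo_1:=0$ and $\psi_1:=0$. For $l\le m$ define
\begin{gather*}
\bo_{l+1}:=\bo_l+\tau_l\s_l^*,\qquad\mV_l:=\bo_l+\tau_l\mD^{(l)},\\
\psi_{l+1}(\x):=\psi_l(\x)+\tau_l^2-\tau_l\ip{\s_l^*}{\x-\bo_{l+1}}_\A.
\end{gather*}
The affine function $\psi_l$ has gradient $-\A\bo_l$ and depends only on the levels before $l$. Finally, let
\[
\mV_{m+1}:=\{\bo_{m+1}\},\qquad\widehat\mK:=\bigcup_{l=1}^{m+1}\mV_l,\qquad\R:=\max_{1\le l\le m+1}\psi_l.
\]

\begin{lemma}\label{lem:nested}
The following statements hold.
\begin{enumerate}
\item $\mV_k\subseteq\bo_l+\tau_l\mH^{(l)}$ whenever $k>l$.
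\item $\R=\psi_l$ on $\mV_l$, for every $l\le m+1$.
\item $F(\x)\ge F(\bo_{m+1})+\frac12\norm{\x-\bo_{m+1}}_\A^2$ for all $\x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bv\in\mV_k$ with $k>l$. By \eqref{eq:facts} and \eqref{eq:N},
\begin{align}\label{eq:deep}
\norm{\bv-\bo_{l+1}}_\A\le17\sqrt N\sum_{i>l}\tau_i\le\omega\tau_l,\qquad
\omega:=\frac{34\sqrt N}\kappa\le\frac1{100\sqrt N}.
\end{align}
So $(\bv-\bo_l)/\tau_l$ differs from $\s_l^*$ by a vector of $\A$-norm at most $\omega$. Such a displacement changes $\bxi$ by at most $1$. It changes $\bt$ by at most $\omega/\sqrt{\lambda_1}\le16\sqrt{N/(\kappa\lambda_1)}\le h$. It changes each coefficient $\theta_i=1/(4N)$ by at most $\omega/(16\sqrt N)\le1/(4N)$. This proves the first statement.

For the second, let $\bv\in\mV_l$. For $i<l$, \eqref{eq:deep} gives $\psi_{i+1}(\bv)-\psi_i(\bv)\ge\tau_i^2(1-5\omega)\ge0$. So no earlier function exceeds $\psi_l$ at $\bv$. If $l\le m$, then \eqref{eq:facts} gives $\psi_{l+1}(\bv)-\psi_l(\bv)\le-6\tau_l^2$. For $l<i\le m$ we have $\norm{\bv-\bo_{i+1}}_\A\le(17\sqrt N+10)\tau_l$, and since $N\ge64$,
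\[
\psi_{i+1}(\bv)-\psi_i(\bv)\le100\sqrt N\,\tau_i\tau_l.
\]
These bounds sum to at most $200\sqrt N\tau_l^2/\kappa\le\tau_l^2$. So no later function exceeds $\psi_l$ at $\bv$ either.

For the third statement, $f+\psi_{m+1}$ has Hessian $\A$ and zero gradient at $\bo_{m+1}$. It is a lower bound on $F$, with equality at $\bo_{m+1}$.
\end{proof}

\subsection{The high-accuracy lower bound}

\begin{theorem}\label{thm:lb-nested}
Let $f$, $\Delta_0$ and $T$ be as in Theorem \ref{thm:lb-smooth}, and let $m\ge1$. For every randomized method that makes at most $mT/4$ calls, there are a polyhedral $\R$ and a restricted proximal oracle, with initial error at most $\Delta_0$, for which its error exceeds $2^{-14}\kappa^{-2(m-1)}\Delta_0$ with probability greater than $1/2$.

Consequently, if $\chi(\A)\ge2^{18}$ and $\epsilon\le2^{-14}\Delta_0$, then reaching error $\epsilon$ with probability at least $1/2$ requires $\Omega(\chi(\A)(1+L/\log\kappa))$ calls in the worst case over $\R$.
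\end{theorem}
\begin{proof}
Use the nested construction with $\xin=\s_0\in\mV_1$. We have $F(\s_0)=512$ and $F\ge0$, so the initial error is at most $512$. By Lemma \ref{lem:nested} the unique minimizer is $\bo_{m+1}\in\widehat\mK$.

For a query $(\y,\eta)$ and $l\le m$, put $\y^{(l)}:=(\y+\A\bo_l/(2\eta)-\bo_l)/\tau_l$. This vector is determined by the query and the levels before $l$. Up to a term independent of $\bv$,
\[
\eta\norm{\bv-\y}^2+\psi_l(\bv)=\eta\tau_l^2\,\norm{(\bv-\bo_l)/\tau_l-\y^{(l)}}^2.
\]
Since $\R=\psi_l$ on $\mV_l$, the decoy oracle of level $l$ applied to $\y^{(l)}$ yields a best point of $\mV_l$. The restricted oracle returns the best of these $m$ points and $\bo_{m+1}$, breaking ties in favor of the earliest level.

Say that the query \textit{exposes level $l$} if $\y^{(l)}$ is exposing for that level. If it does not, then Lemma \ref{lem:hide}, the first part of Lemma \ref{lem:nested}, and $\R\ge\psi_l$ show that the answer lies in $\mV_1\cup\dots\cup\mV_l$. The answer and its $\R$-value are then determined by the query, the levels before $l$, and one answer of the decoy oracle of level $l$.

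Fix the random bits of the method, and let it continue with dummy queries after it stops. Let $k_1:=1$. Let $k_{l+1}$ be the first index $k\ge k_l$ for which query $k$ exposes level $l$, or $\infty$ if there is none. By induction, $k_l$ and the queries up to and including query $k_l$ depend only on the levels before $l$.

Call level $l$ \textit{short} if $k_l<\infty$ and $k_{l+1}<k_l+T$. Condition on the levels before $l$, and suppose $k_l<\infty$. From query $k_l$ onward, simulate the method with the oracle restricted to $\mV_1\cup\dots\cup\mV_l$. This simulation accesses level $l$ only through its decoy oracle. Its queries agree with the true ones up to and including query $k_{l+1}$. By Lemma \ref{lem:expose}, level $l$ is short with probability at most $7/64$.

If $k_{m+1}\le mT/4$, then at least $3m/4$ levels are short. By Markov's inequality this has probability at most $7/48$. Otherwise the method is never shown $\bo_{m+1}$, and its output equals that of the run in which $\mV_{m+1}$ is removed from $\widehat\mK$. That run is independent of the point $\bt^*$ of level $m$. Its output is therefore within $\A$-distance $\tau_m/4$ of $\bo_{m+1}$ with probability at most $1/4$.

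As $7/48+1/4<1/2$, the third part of Lemma \ref{lem:nested} shows that the error exceeds $\tau_m^2/32$ with probability greater than $1/2$. Averaging gives a fixed instance with this property. For the last claim take $T=\lfloor2^{-18}\chi(\A)\rfloor$ and $m=1+\lfloor\log(2^{-14}\Delta_0/\epsilon)/(2\log\kappa)\rfloor$.
\end{proof}

\section{WPO-based Upper Bounds}\label{sec:upper}
From now on $\R$ is general, $\mO$ is an arbitrary WPO, and the minimizer need not be unique. Our method works in stages, each of which shrinks a bound on the error by the factor $3/4$. As in the primal-dual methods of \cite{AN22,G26}, a dual vector couples the oracle output to an auxiliary point at which $f$ is evaluated. As in level methods \cite{LNN95}, each stage tests a trial value for $F^*$. The improvement comes from moving the center of the oracle call over a net while keeping a single dual sequence.

\subsection{The one-stage method}
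The dual sequence is generated by a soft center-of-gravity rule. Its analysis combines the centroid property of log-concave densities, used for classification in \cite{GNT04}, with a Gaussian comparison in the style of \cite{KN04}.

\begin{lemma}\label{lem:rule}
Let $p_1,\dots,p_n\ge1$. There is a rule that computes $\bu_k\in\reals^n$ from unit vectors $\g_1,\dots,\g_{k-1}$ and has the following property. If some $\bu^\circ$ satisfies $\ip{\g_k}{\bu^\circ-\bu_k}\ge1$ for all $k\le K$, then
\[
K\le54\sum_i(u_i^\circ/p_i)^2+7\sum_i\log p_i.
\]
\end{lemma}
\begin{proof}
Let $\pi_0$ be the centered Gaussian density with covariance $\Diag(p_i^2)/16$. Define
\[
\ell_k(\bu):=\max\{0,1-\ip{\g_k}{\bu-\bu_k}\},\qquad
\pi_k:=Z_k^{-1}\pi_0e^{-(\ell_1+\dots+\ell_k)},
\]
where $Z_k$ is the normalizing constant and $\bu_k$ is the mean of $\pi_{k-1}$. Every $\pi_k$ is log-concave. A log-concave density gives mass at least $1/e$ to each halfspace that contains its mean \cite[Lemma 5.12]{LV07}. Since $\ell_k\ge1$ on such a halfspace,
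\[
Z_k/Z_{k-1}\le1-e^{-1}(1-e^{-1})\le e^{-1/4}.
\]

Let $\nu$ be the Gaussian with mean $\bu^\circ$ and covariance $\I/16$. Since $\ell_k(\bu)\le\max\{0,\ip{\g_k}{\bu^\circ-\bu}\}$, we have $\mathbb E_\nu\ell_k\le1/(4\sqrt{2\pi})\le1/10$. Jensen's inequality now gives
\[
-K/4\ge\log Z_K\ge-{\rm KL}(\nu\,\|\,\pi_0)-K/10.
\]
Finally, $p_i\ge1$ implies ${\rm KL}(\nu\,\|\,\pi_0)\le8\sum_i(u_i^\circ/p_i)^2+\sum_i\log p_i$. Rearranging proves the lemma.
\end{proof}

\begin{lemma}\label{lem:net}
Let $\mS$ be an ellipsoid with semi-axes $a_1\ge\dots\ge a_n$. Suppose $\prod_{i\le d}(a_i/r)\le W$ for $0\le d\le n$. Then there is a set $\mC\subseteq\mS$ of at most $W$ points such that every point of $\mS$ is within distance $5r$ of $\mC$.
\end{lemma}
\begin{proof}
Center $\mS$ at the origin, and let $d$ be the number of semi-axes longer than $2r$. If $d=0$, the center suffices. Otherwise let $\mS_d$ be the section of $\mS$ spanned by those axes. Let $\mC$ be a maximal subset of $\mS_d$ with pairwise distances greater than $4r$. The $d$-dimensional balls of radius $2r$ around its points are disjoint and lie in $2\mS_d$. Comparing volumes gives $|\mC|\le\prod_{i\le d}(a_i/r)\le W$. By maximality, every point of $\mS$ is within $\sqrt{(4r)^2+(2r)^2}<5r$ of $\mC$.
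\end{proof}

A stage receives a point $\bar\x$ and numbers $U$ and $\Delta>0$ with $F(\bar\x)\le U\le F^*+\Delta$. It also receives a matrix $\A=\Diag(\lambda_i)\succ0$, written in its eigenbasis, a vector $\bar\q$, and positive numbers $\beta_1,\dots,\beta_n$ and $b$. We require two conditions.
\begin{itemize}
\item[(P)] The ellipsoid $\mS:=\{\x:\norm{\x-\bar\x}_\A^2\le2\Delta\}$ contains a minimizer.
\item[(D)] If $F(\x)\le U$ and $\q\in\partial f(\x)$, then $\sum_i(q_i-\bar q_i)^2/\beta_i\le8\Delta$.
\end{itemize}
The parameters of the stage are
\begin{gather*}
W:=W(\A,b),\quad a_i:=\sqrt{2\Delta/\lambda_i},\quad h:=5\sqrt{2\Delta W/b},\quad\delta:=\Delta/4,\quad\eta:=\delta/h^2,\\
s_i:=\max\{a_i,h\},\quad\D:=\Diag(s_i),\quad p_i:=(s_i/h)\max\{1,\sqrt{\beta_i/b}\}.
\end{gather*}
By Definition \ref{def:W}, for every $d$,
\begin{align}\label{eq:prod}
\prod_{i\le d}\frac{a_i}{h/5}=W^{-d/2}\prod_{i\le d}\sqrt{b/\lambda_i}\le W.
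\end{align}
So Lemma \ref{lem:net} provides an $h$-net of $\mS$ with at most $W$ points.

\begin{algorithm}[t]
\caption{One-stage weak proximal method with elimination of centers}\label{alg:stage}
\begin{algorithmic}[1]
\State $\mC\gets$ an $h$-net of $\mS$, contained in $\mS$, with $|\mC|\le W$
\State $\bv_0\gets\bar\x$, $r_0\gets U-f(\bar\x)$, $k\gets1$
\While{$\mC\ne\emptyset$}
\State $\q_k\gets\bar\q+\frac\delta3\D^{-1}\bu_k$, with $\bu_k$ given by Lemma \ref{lem:rule}
\State choose $\y_k\in\argmin_{\y\in\mS}\{f(\y)-\ip{\q_k}\y\}$ and any $\bc\in\mC$
\State $\bv\gets\mO(\bc-\q_k/(2\eta),\eta)$
\If{$f(\y_k)+\ip{\q_k}{\bv-\y_k}+\R(\bv)+\eta\norm{\bv-\bc}^2>U-2\delta$}\label{line:test}
\State delete $\bc$ from $\mC$
\Else
\State $\bv_k\gets\bv$, $r_k\gets\R(\bv)$, $\bc_k\gets\bc$
\State minimize $f(\x)+r$ over $(\x,r)\in\conv\{(\bv_i,r_i):0\le i\le k\}$\label{line:hull}
\State let $(\x^\circ,r^\circ)$ be a minimizer and $U^\circ$ the optimal value
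\State \textbf{if} $U^\circ\le U-\delta$ \textbf{then return} $(\x^\circ,U^\circ)$
\State $\g_k\gets\D^{-1}(\bv_k-\y_k)/\norm{\D^{-1}(\bv_k-\y_k)}$, $k\gets k+1$\label{line:cut}
\EndIf
\EndWhile
\State \Return $(\bar\x,U)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stage}
Under (P) and (D), Algorithm \ref{alg:stage} returns a pair $(\x^+,U^+)$ with $F(\x^+)\le U^+\le\min\{U,F^*+3\Delta/4\}$. The number of WPO calls is
\[
O\Big(W(\A,b)+\sum_{i:\,\beta_i>b}\log\frac{\beta_i}b\Big).
\]
\end{lemma}
\begin{proof}
Since $\R$ is convex and $r_i\ge\R(\bv_i)$, every solution in line \ref{line:hull} satisfies $F(\x^\circ)\le U^\circ\le U$. A pair returned inside the loop has $U^\circ\le U-\delta$, and so is as claimed.

Suppose instead that all centers are deleted. Let $\x^*\in\mS$ be a minimizer, and let $\bc$ be a center within distance $h$ of it. In the call that deleted $\bc$, expanding \eqref{eq:wpo} gives
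\[
\ip{\q_k}\bv+\R(\bv)+\eta\norm{\bv-\bc}^2\le\ip{\q_k}{\x^*}+\R(\x^*)+\delta.
\]
The choice of $\y_k$ gives $f(\y_k)-\ip{\q_k}{\y_k}\le f(\x^*)-\ip{\q_k}{\x^*}$. So the left-hand side in line \ref{line:test} was at most $F^*+\delta$. Hence $U<F^*+3\delta$, and the pair $(\bar\x,U)$ is as claimed.

We now count calls. At most $W$ calls delete a center, and at most one ends with a return inside the loop. Suppose line \ref{line:cut} is reached for the $K$th time, and consider the current $\x^\circ$, $r^\circ$ and $U^\circ>U-\delta$. By optimality in line \ref{line:hull}, some $\q^\circ\in\partial f(\x^\circ)$ satisfies $\ip{\q^\circ}{\bv_k-\x^\circ}+r_k\ge r^\circ$ for all $k\le K$. Adding the inequality $f(\y_k)\ge f(\x^\circ)+\ip{\q^\circ}{\y_k-\x^\circ}$ yields
\[
f(\y_k)+\ip{\q^\circ}{\bv_k-\y_k}+\R(\bv_k)\ge U^\circ>U-\delta,\qquad1\le k\le K.
\]
The condition in line \ref{line:test} was false for $\bv_k$. Subtracting, we obtain
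\begin{align}\label{eq:margin}
\ip{\q^\circ-\q_k}{\bv_k-\y_k}>\delta\Big(1+\frac{\norm{\bv_k-\bc_k}^2}{h^2}\Big).
\end{align}
In particular $\bv_k\ne\y_k$, so $\g_k$ is well defined. Since $\bc_k,\y_k\in\mS$ and $s_i=\max\{a_i,h\}$,
\[
\norm{\D^{-1}(\bv_k-\y_k)}\le\frac{\norm{\bv_k-\bc_k}}h+2\le3\Big(1+\frac{\norm{\bv_k-\bc_k}^2}{h^2}\Big).
\]
Together with \eqref{eq:margin}, this shows that $\bu^\circ:=\frac3\delta\D(\q^\circ-\bar\q)$ satisfies $\ip{\g_k}{\bu^\circ-\bu_k}\ge1$ for all $k\le K$.

Condition (D) applies to $\q^\circ$, and so
\[
\sum_i(u_i^\circ/p_i)^2\le\frac{9h^2b}{\delta^2}\sum_i\frac{(q_i^\circ-\bar q_i)^2}{\beta_i}\le\frac{72h^2b\Delta}{\delta^2}=57600\,W.
\]
By \eqref{eq:prod}, $\sum_i\log p_i\le\log W+\frac12\sum_{i:\beta_i>b}\log(\beta_i/b)$. Lemma \ref{lem:rule} now gives the required bound on $K$.
\end{proof}

The full method starts from $(\bar\x,U,\Delta)=(\xin,F(\xin),\Delta_0)$. While $\Delta>\epsilon$, it runs Algorithm \ref{alg:stage} and replaces this triple with $(\x^+,U^+,3\Delta/4)$. If (P) and (D) hold in every stage, it ends after $O(L)$ stages with error at most $\epsilon$.

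\subsection{The smooth case}

\begin{theorem}\label{thm:ub-smooth}
If $f$ is $\beta$-smooth and \eqref{eq:growth} holds, then $O(W(\A,\beta)L)$ WPO calls suffice to reach error $\epsilon$. If $f$ is a quadratic with Hessian $\A\succ0$, then for every $\R$ this bound holds with $\beta=\lambda_n$, and $O(\chi(\A)L\log(2\kappa))$ calls also suffice.
\end{theorem}
\begin{proof}
Condition (P) follows from \eqref{eq:growth}. Fix $\x^*\in\mX^*$, so that $-\nabla f(\x^*)\in\partial\R(\x^*)$. Every $\x$ with $F(\x)\le U$ then satisfies
\begin{align}\label{eq:bregman}
f(\x)-f(\x^*)-\ip{\nabla f(\x^*)}{\x-\x^*}\le F(\x)-F^*\le\Delta.
\end{align}
By smoothness and convexity, the left-hand side is at least $\norm{\nabla f(\x)-\nabla f(\x^*)}^2/(2\beta)$. Applying this to both $\x$ and $\bar\x$, the triangle inequality gives (D) with $\bar\q=\nabla f(\bar\x)$ and $\beta_i=\beta$. The first claim follows from Lemma \ref{lem:stage} with $b=\beta$.

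For a quadratic, the left-hand side of \eqref{eq:bregman} equals
\[
\tfrac12\norm{\x-\x^*}_\A^2=\tfrac12\norm{\nabla f(\x)-\nabla f(\x^*)}_{\A^{-1}}^2.
\]
The first inequality in \eqref{eq:bregman} holds for all $\x$, so \eqref{eq:growth} is automatic. Moreover, (D) holds with $\beta_i=\lambda_i$. Taking $b=\mu_j$, a stage costs $O(W(\A,\mu_j)+j\log\kappa)$ calls.

Write $\chi=\chi(\A)$. If $\lfloor\chi\rfloor+1\le n/2$, take $j=\lfloor\chi\rfloor+1$. Then $j>\chi$, so the definition of $\chi$ forces $W(\A,\mu_j)\le\chi$. Otherwise take $j=n<2\chi+2$, for which $W(\A,\mu_j)=1$. In both cases a stage costs $O(\chi\log(2\kappa))$ calls.
\end{proof}

\begin{remark}[optimality of the first bound]\label{rem:tight}
Let $\A\preceq\beta\I$ and $W:=W(\A,\beta)\le\lfloor n/2\rfloor$. Raise the $\lfloor n/2\rfloor$ largest eigenvalues of $\A$ to $\beta$, and call the result $\A'$. The first $k:=\lceil n/2\rceil$ eigenvalues are unchanged. If $W$ is attained at some $d\le k$, then $W(\A',\beta)\ge W$. Otherwise the first $k$ ratios $\beta/\lambda_i$ have geometric mean at least $W$, so $W(\A',\beta)\ge W^{k/(k+2)}\ge W/2$, using $k\ge W$. Thus $\chi(\A')\ge W/2$. A quadratic with Hessian $\A'$ is $\beta$-smooth and satisfies \eqref{eq:growth}. By Theorem \ref{thm:lb-smooth}, it requires $\Omega(W)$ calls at $\epsilon=2^{-14}\Delta_0$ once $W\ge2^{19}$.
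\end{remark}

\begin{remark}[a simpler dual rule]
For a quadratic with $\beta_i=\lambda_i$ and $b=\lambda_n$, no centroids are needed. Here $s_i^2\lambda_i\le50\Delta W$, so (D) gives $\norm{\bu^\circ}^2\le57600\,W$. Under the perceptron rule $\bu_1=0$, $\bu_{k+1}=\bu_k+\g_k$, each update decreases $\norm{\bu_k-\bu^\circ}^2$ by at least one. This rule therefore attains the bound $O(W(\A,\lambda_n)L)$, and in particular $O(\kappa^{d/(d+2)}L)$ for $d$ flat directions.
\end{remark}

\subsection{The nonsmooth case}

\begin{theorem}\label{thm:ub-nonsmooth}
Suppose \eqref{eq:sharp} holds, and the subgradients of $f$ have norm at most $G$ on $\{\x:F(\x)\le F(\xin)\}$. Then error $\epsilon$ is reached with
\[
O\left(\Big(\frac{G^2}{\alpha\epsilon}\Big)^{\frac d{d+2}}+\Big(1+\frac{G^2}{\gamma^2}\Big)L\right)
\]
WPO calls, where the implied constant is universal.
\end{theorem}
\begin{proof}
In a stage with bound $\Delta$, use $\A=\alpha\bP+(2\gamma^2/\Delta)(\I-\bP)$. Let $\x^*$ attain the minimum in \eqref{eq:sharp} at $\bar\x$, and put $\zeta:=\gamma\norm{(\I-\bP)(\bar\x-\x^*)}$. Then $\zeta\le\Delta$, so $\zeta^2/\Delta\le\zeta$. Hence $\frac12\norm{\bar\x-\x^*}_\A^2\le F(\bar\x)-F^*\le\Delta$, which is (P).

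Since $U\le F(\xin)$, condition (D) holds with $\bar\q=0$ and $\beta_i=b=G^2/(8\Delta)$. By Lemma \ref{lem:stage} and \eqref{eq:two}, the stage costs
\[
O\big(1+(G^2/(\alpha\Delta))^{d/(d+2)}+G^2/\gamma^2\big)
\]
calls. The middle term grows by a factor of at least $(4/3)^{1/3}$ from one stage to the next, and $\Delta>\epsilon$ in the last stage. Summing over the stages proves the theorem.
\end{proof}

On the instances of Theorem \ref{thm:lb-nonsmooth} the second term is a constant, so the upper and lower bounds agree up to a universal factor for every $d$.

\appendix
\section{Upper Bound with an Exact Proximal Oracle}
The following benchmark combines a dimension reduction as in \cite{BFO} with the center-of-gravity method. For a continuous convex function with values in $[-B,B]$ on a convex body in $\reals^d$, the best of the first $k$ points queried by that method has error at most $2B(1-1/e)^{k/d}$ \cite[Theorem 2.1]{Bub15}.

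\begin{theorem}\label{thm:exact}
Let $f$ be a quadratic with Hessian $\alpha\bP+\beta(\I-\bP)$, where $0<\alpha<\beta$ and $\bP$ is an orthogonal projector of rank $d\ge1$. For every $\R$, error $\epsilon$ is reached with $O(d(L+\log\kappa))$ exact prox operations.
\end{theorem}
\begin{proof}
For $\bt$ in the range of $\bP$, let
\[
\Psi(\bt):=\min_\x\Big\{F(\x)+\frac{\beta-\alpha}2\norm{\bP\x-\bt}^2\Big\},
\]
and let $\x(\bt)$ be the minimizer. The smooth part of this problem has Hessian $\beta\I$, so one prox operation gives $\x(\bt)$ and $\Psi(\bt)$. The expression in braces is jointly convex. Hence $\Psi$ is convex, with subgradient $(\beta-\alpha)(\bt-\bP\x(\bt))$. For the minimizer $\x^*$ of $F$,
\[
F^*\le F(\x(\bt))\le\Psi(\bt)\le F^*+\frac\beta2\norm{\bP\x^*-\bt}^2.
\]
By strong convexity, $\bP\x^*$ lies in the ball of radius $\sqrt{2\Delta_0/\alpha}$ around $\bP\xin$. On this ball, $\Psi-F^*$ has minimum zero and is at most $4\kappa\Delta_0$. The center-of-gravity method therefore finds $\bt$ with $\Psi(\bt)\le F^*+\epsilon$ in $O(d(L+\log\kappa))$ steps, and we return $\x(\bt)$.
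\end{proof}

\end{document}
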